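# A Short Proof of Polynomial Solvability for Co-monotone Convex Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Li proved that maximizing a convex function of fixed rank $r$ over a co-monotone subset of $\mathbb{R}^n$ reduces to $\mathcal{O}(n^{2r})$ problems with prescribed support. Their proof invokes the theorem that counts and constructs the faces of a hyperplane arrangement. We give an elementary proof, with the same hypotheses and running time, that uses no arrangement. The algorithm solves systems of at most $r-1$ linear equations and sorts twice for each system. Its correctness rests on a one-paragraph lemma about unbounded polyhedra, and degenerate data need no separate treatment. The same lemma also gives the sharper bound for permutation-invariant sets.

## 1 Introduction

This note concerns the problem

$$z^* := \max\{f(Ax) : x \in \mathcal{X}\}, \tag{1}$$

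where $\mathcal{X}\subseteq\mathbb{R}^n$, $A\in\mathbb{R}^{r\times n}$, and $f:\mathbb{R}^r\to\mathbb{R}$ is convex. The rank $r\ge 1$ is fixed, and the maximum is assumed to be attained. The set $\mathcal{X}$ need not be closed, bounded or convex.

Problem (1) is NP-hard already for $r=2$ [14]. Han, Li and Li [7] identified a broad class of instances that can be solved in polynomial time. Our aim is to prove their main theorem from first principles.

### 1.1 The tractable subclass

The class is defined by two conditions. The first is that $\mathcal{X}$ is *co-monotone*: the order of the entries of a cost vector determines, through a mapping $\mathcal{M}$, an order for some optimal solution of the linear problem over $\mathcal{X}$ (Definition 1). The second provides two subroutines.

**Assumption 1** *For each $S\subseteq[n]$, one can find an optimal solution and the optimal value of*

$$\max\{f(Ax) : x\in\mathcal{X},\ \operatorname{supp}(x)=S\}, \tag{2}$$

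*or determine that no optimal solution exists, in polynomial time $\mathsf{T}_1$. The mapping $\mathcal{M}$ can be evaluated in polynomial time $\mathsf{T}_2$.*

The main theorem [7, Theorem 2] states that $\mathcal{O}(n^{2r})$ candidate supports suffice, and that (1) can be solved in time $\mathcal{O}(n^{2r-2}\,\mathsf{T}_2+n^{2r}\,\mathsf{T}_1)$. Most of the work lies in one task: to list $\mathcal{O}(n^{2r-2})$ permutations, within this time, so that every vector $A^\top c$ is sorted by one of them.

### 1.2 Literature review

*Arrangements and zonotopes.* In [7], this task is delegated to the theorem of Edelsbrunner, O'Rourke and Seidel [5], applied to the hyperplanes on which two entries of $A^\top c$ agree. That theorem builds the face structure of an arrangement incrementally. Its time bound depends on the zone theorem, whose original proof in higher dimensions was flawed and was replaced in [6]. Arrangements, or the dual zonotopes, also underlie the results of Onn [12] on matroids, Onn and Rothblum [13] on combinatorial families, and Del Pia [4] on sparse PCA, as well as the recent framework of Soltanalian and Mousavi [16].

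*Direct enumeration.* Cover [3] counted the linearly induced orderings of points in general position by a recurrence. Ben-Ameur and Neto [2] list the cells of an arrangement by a recursive procedure. Closest to our algorithm are those of Karystinos and Liavas [10] and of Asteris, Papailiopoulos and Karystinos [1], for binary quadratic maximization and sparse PCA. They solve small systems of tie equations and then resolve the ties at the resulting direction. With degenerate data, many further ties can occur at such a direction. A common remedy is to perturb the data, as in [9].

*Unit margins.* Replacing strict homogeneous inequalities by inequalities with right-hand side one, and then passing to a tight subsystem, is a classical device of threshold logic [11]. It is also a textbook fact that an unbounded polyhedron either contains a line or has an unbounded edge [15, Chapter 8]. Lemma 1 is a form of this fact, and we prove it in full. Neither device is new. Our contribution is to show that together they replace the arrangement altogether.

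### 1.3 Contributions and outline

(i) Section 2 proves the two facts that we need. The first is the linearization step of [7], and the second is Lemma 1.

(ii) Section 3 proves [7, Theorem 2] at full strength. The passage from (1) to permutations and from permutations to supports follows [7]. The simplification is in listing the permutations, which now requires no face count, recursion, perturbation or linear programming. The bound $n^{2r-2}$ just counts the choices of at most $r-1$ pairs of indices.

(iii) Section 4 applies Lemma 1 once more and obtains $\mathcal{O}(n^{r+1})$ supports for standard co-monotone sets. This implies the $\mathcal{O}(n^{r+3})$ bound for permutation-invariant sets in [7, Theorem 3], and it matches the count in the arXiv version [8] of that paper.

### 1.4 Notations and definitions

Write $[n]=\{1,\dots,n\}$ and $\operatorname{supp}(x)=\{i: x_i\neq 0\}$. The columns of $A$ are $a_1,\dots,a_n$, and $\Pi_n$ is the set of permutations of $[n]$. A permutation $\sigma$ *sorts* $x$ if $x_{\sigma(1)}\le\dots\le x_{\sigma(n)}$. The zero entries of $x$ are then consecutive in this order, so $\operatorname{supp}(x)$ belongs to

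$$\mathcal{S}(\sigma):=\{[n]\}\cup\big\{[n]\setminus\{\sigma(i),\dots,\sigma(j)\} : 1\le i\le j\le n\big\}. \tag{3}$$

This family has $1+n(n+1)/2$ members. Running times count arithmetic operations and comparisons, and implied constants depend only on $r$.

## 2 Co-monotone sets and unbounded polyhedra

**Definition 1 ([7]).** *A set $\mathcal{X}\subseteq\mathbb{R}^n$ is* co-monotone *under $\mathcal{M}:\Pi_n\to\Pi_n$ if the following holds. Whenever $\pi$ sorts $v\in\mathbb{R}^n$ and $v^\top x$ has a maximizer over $\mathcal{X}$, some maximizer is sorted by $\mathcal{M}(\pi)$. The set is* standard co-monotone *if this holds with $\mathcal{M}$ the identity.*

The next statement combines Proposition 3 and Remark 2 of [7].

**Proposition 1.** *Let $\mathcal{X}$ be co-monotone under $\mathcal{M}$. There is a vector $c\in\mathbb{R}^r$ such that, for every $\pi$ that sorts $A^\top c$, problem (1) has an optimal solution sorted by $\mathcal{M}(\pi)$.*

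*Proof.* Let $\widehat x$ be optimal for (1). Being finite and convex, $f$ has a subgradient $c$ at $A\widehat x$. With $v=A^\top c$,

$$v^\top(x-\widehat x)\le f(Ax)-z^*\le 0\qquad\text{for all }x\in\mathcal{X}.$$

Thus $\widehat x$ maximizes $v^\top x$ over $\mathcal{X}$, and Definition 1 gives a maximizer $x^*$ sorted by $\mathcal{M}(\pi)$. At $x=x^*$ the left side is zero, so $f(Ax^*)=z^*$. □

We next show that an unbounded polyhedron in $\mathbb{R}^d$ can be reached from a knowledge of at most $d-1$ of its constraints.

**Lemma 1.** *Let $g_k$, $k\in K$, be finitely many affine functions on $\mathbb{R}^d$ such that $P=\{y: g_k(y)\ge 0\ \forall k\in K\}$ is unbounded. For $E\subseteq K$, put $F_E=\{y: g_k(y)=0\ \forall k\in E\}$. Then there is a set $E\subseteq K$ with $|E|\le d-1$ such that $F_E$ is nonempty and every line in $F_E$ has a half-line in $P$.*

*Proof.* Choose a maximal $J\subseteq K$ for which $P\cap F_J$ is unbounded; the empty set has this property. Put $F=F_J$. Since $\dim F\ge1$, at most $d-1$ of its equations suffice to define $F$. Let $E$ index them. By maximality, some ball $B$ contains $P\cap F_{J\cup\{k\}}$ for all $k\notin J$. At each point of $(P\cap F)\setminus B$ we therefore have $g_k>0$ for all $k\notin J$. So this nonempty set is open, as well as closed, in $F\setminus B$, and it contains a connected component of $F\setminus B$. If $\dim F\ge2$, that component is all of $F\setminus B$. If $\dim F=1$, it contains a half-line of $F$. In both cases every line in $F$ has a half-line in $P$. □

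## 3 Polynomial-time solvability

### 3.1 The algorithm

For every set $E$ of at most $r-1$ ordered pairs of distinct indices in $[n]$, including $E=\emptyset$, carry out three steps.

**Step 1.** Apply Gaussian elimination to the system

$$(a_i-a_j)^\top y=1\qquad\forall (i,j)\in E \tag{4}$$

in the unknown $y\in\mathbb{R}^r$. If it is inconsistent, skip $E$. Otherwise choose any line $\{p+tq: t\in\mathbb{R}\}$, $q\ne0$, of solutions. One exists because there are fewer than $r$ equations.

**Step 2.** Sort the indices in increasing lexicographic order of the keys $(a_i^\top q,\ a_i^\top p)$, and again of the keys $(-a_i^\top q,\ a_i^\top p)$. Equal keys may be ordered arbitrarily. The first permutation sorts $A^\top(p+tq)$ for all large $t$, and the second sorts $A^\top(p-tq)$ for all large $t$.

**Step 3.** For each of these two permutations $\pi$, list the supports in $\mathcal{S}(\mathcal{M}(\pi))$.

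*Example 1.* Let $A$ have columns $(0,0)$, $(1,0)$, $(2,0)$, $(0,1)$, and let $E=\{(2,1)\}$. We may take $p=(1,0)$ and $q=(0,1)$, so that $A^\top(p+tq)=(0,1,2,t)$. Step 2 gives the permutations $(1,2,3,4)$ and $(4,1,2,3)$. The direction $q$ alone leaves the three collinear columns tied, and the offset $p$ orders them.

### 3.2 Correctness and complexity

**Theorem 1 ([7, Theorem 2]).** *Let $\mathcal{X}$ be co-monotone under $\mathcal{M}$.*

*(i) The algorithm lists $\mathcal{O}(n^{2r})$ supports, and one of them is the support of an optimal solution of (1).*

*(ii) Under Assumption 1, problem (1) can be solved in time $\mathcal{O}(n^{2r-2}\,\mathsf{T}_2+n^{2r}\,\mathsf{T}_1)$.*

*Proof.* **Part I.** There are at most $(n(n-1)+1)^{r-1}\le n^{2r-2}$ sets $E$, and each contributes at most $n^2+n+2$ supports. This gives the count.

Take $c$ from Proposition 1, put $v=A^\top c$, and define

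$$P=\{y\in\mathbb{R}^r : (a_i-a_j)^\top y\ge1\ \text{ whenever } v_i>v_j\}.$$

If all entries of $v$ are equal, then $P=\mathbb{R}^r$. Otherwise $c\neq0$ and $P$ contains $tc$ for all large $t$. In either case $P$ is unbounded.

Let $E$ be the set of pairs given by Lemma 1. Then $F_E$ is the solution set of (4), so the line chosen for $E$ in Step 1 has a half-line in $P$. Hence one of the two permutations of Step 2, say $\pi$, sorts $A^\top y$ for some $y\in P$. Whenever $v_i>v_j$ we have $a_i^\top y>a_j^\top y$, so $j$ precedes $i$ in $\pi$. That is, $\pi$ sorts $v$. By Proposition 1, some optimal solution of (1) is sorted by $\mathcal{M}(\pi)$. By (3), its support is listed in Step 3.

**Part II.** Solve (2) for each listed support, and return the best solution found. Every solution found is feasible for (1), and for the support identified in Part I, problem (2) attains the value $z^*$. The output is therefore optimal.

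For each $E$, Step 1 takes time $\mathcal{O}(1)$ and Step 2 takes time $\mathcal{O}(n\log n)$. Step 3 takes time $\mathcal{O}(\mathsf{T}_2+n^2)$, because increasing $j$ by one in (3) deletes one index. The subproblems take time $\mathcal{O}(n^2\,\mathsf{T}_1)$. Summing over at most $n^{2r-2}$ sets $E$ proves (ii). □

The proof gives some further information.

- It uses at most $2n^{2r-2}$ evaluations of $\mathcal{M}$ and, for $n\ge2$, at most $2n^{2r}$ subproblems. These constants do not depend on $r$.
- The sets $E$ are processed independently. Apart from the two subroutines, the algorithm needs to store only $\mathcal{O}(n)$ numbers.
- For rational $A$, all numbers in Steps 1 and 2 have polynomial encoding length, since (4) has bounded size.

## 4 Improved complexity for standard co-monotone sets

Suppose that $\mathcal{X}$ is invariant under permutations of the coordinates. If $\pi$ sorts $v$, then rearranging a maximizer of $v^\top x$ into the order $\pi$ keeps it feasible and, by the rearrangement inequality, optimal. So $\mathcal{X}$ is standard co-monotone, as observed in [7].

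For standard co-monotone sets, a support can be described by two thresholds in place of a whole permutation. The idea of treating these thresholds as extra variables is due to [7, 8]. We combine it with Lemma 1.

**Theorem 2 (cf. [7, Theorem 3] and [8]).** *Let $\mathcal{X}$ be standard co-monotone.*

*(i) One can list $\mathcal{O}(n^{r+1})$ supports, one of which is the support of an optimal solution of (1).*

*(ii) Under Assumption 1, problem (1) can be solved in time $\mathcal{O}(n^{r+1}(n+\mathsf{T}_1))$.*

*Proof.* **Part I.** For $(y,\alpha,\beta)\in\mathbb{R}^{r+2}$, define

$$u_i(y)=a_i^\top y+i,\qquad S(y,\alpha,\beta)=\{i: u_i(y)<\alpha\ \text{ or }\ u_i(y)>\beta\}.$$

Consider the $4n$ equations that set some $u_i(y)$ equal to one of $\alpha-1$, $\alpha$, $\beta$, $\beta+1$. For each consistent system of at most $r+1$ of them, choose a line of solutions. In each direction along this line, $S(y,\alpha,\beta)$ is eventually constant, since it is determined by the signs of affine functions. List these two eventual values for every system. List also the $\mathcal{O}(n^2)$ members of $\mathcal{S}(\mathrm{id})$, where $\mathrm{id}$ is the identity permutation. In total there are $\mathcal{O}(n^{r+1})$ supports.

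Take $c$ from Proposition 1, and let $\pi$ order the keys $(a_i^\top c,\ i)$ lexicographically. Then (1) has an optimal solution $x^*$ sorted by $\pi$. If $c=0$, or if $x^*$ has no zero entry, then $\operatorname{supp}(x^*)\in\mathcal{S}(\mathrm{id})$. Otherwise let $P\subseteq\mathbb{R}^{r+2}$ be defined by

$$u_i(y)\le\alpha-1\ \text{ if }x_i^*<0,\qquad \alpha\le u_i(y)\le\beta\ \text{ if }x_i^*=0,\qquad u_i(y)\ge\beta+1\ \text{ if }x_i^*>0.$$

Throughout $P$ we have $S(y,\alpha,\beta)=\operatorname{supp}(x^*)$. For all large $t$, the numbers $u_{\pi(1)}(tc),\dots,u_{\pi(n)}(tc)$ increase in steps of at least one. Hence $P$ contains $(tc,\alpha_t,\beta_t)$, where $\alpha_t$ and $\beta_t$ are the least and greatest of the $u_i(tc)$ with $x_i^*=0$. As $c\neq0$, the set $P$ is unbounded. By Lemma 1 with $d=r+2$, one of the chosen lines has a half-line in $P$. So $\operatorname{supp}(x^*)$ is listed.

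**Part II.** Each line is found in time $\mathcal{O}(1)$, and each support in time $\mathcal{O}(n)$. Solving (2) for every listed support and keeping the best solution gives (ii). □
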